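\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Optimal Regularization by a Comparison of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which regularizer best matches a given data distribution? Leong, O'Reilly, Soh, and Chandrasekaran answered this question for gauges of star bodies: a radial moment of the density determines the unique body of unit volume with the smallest expected gauge. Their proof relies on Lutwak's dual mixed volume inequality and its equality case, which come from H\"older's inequality. We give a short, self-contained proof of the full theorem that uses neither inequality. Its only estimate is that the integral of a function over a set is largest when the set is the region where the function is nonnegative. This classical comparison gives optimality and uniqueness together, applies to every positive degree of homogeneity, and expresses the excess risk of any body as an integral over its symmetric difference with the optimal one.
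\end{abstract}

{\small\noindent\textbf{2020 AMS Mathematics Subject Classification:} 52A30, 52A40, 49Q10}

\section{Introduction}

When measurements are too few or too noisy to determine a signal, a regularizer supplies the missing information by penalizing candidates that do not resemble the data one expects. If those expectations are described by a probability distribution, the choice of penalty becomes an optimization problem in its own right. Leong, O'Reilly, Soh, and Chandrasekaran \cite{LOSC} posed such a problem over a large family of convex and nonconvex penalties and solved it in closed form using dual Brunn--Minkowski theory. Their solution underlies a growing literature \cite{LOS24,LOS25,MLS,NL}, so it is worth asking: How little is needed to prove it? Can one see directly what is lost by choosing any other regularizer?

\subsection{The Variational Problem}

The penalties in question are the gauges $\|x\|_K := \inf\{t>0 : x\in tK\}$, where $K$ ranges over the class $\Scal^d$ of star bodies in $\R^d$. It is shown in \cite{LOSC} that fitting a density proportional to $e^{-\|x\|_K}$ to a distribution $P$ by maximum likelihood amounts, up to the scale of $K$, to solving
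\begin{equation}\label{eq:problem}
\argmin_{K\in\Scal^d:\ \vol_d(K)=1}\ \E_P[\|x\|_K].
\end{equation}
The main theorem of that paper \cite[Theorem 3]{LOSC} identifies the unique solution $K_*$.

\subsection{Our Contributions}

In Section~\ref{sec:proof}, we reprove this theorem, including uniqueness, with no added hypothesis. We observe that $P$ can be replaced in \eqref{eq:problem} by the uniform distribution on $K_*$. The task is then to maximize the left-hand side of
\[
\int_{K_*}(1-\|x\|_K)\dd x\ \leqslant\ \int_{K}(1-\|x\|_K)\dd x\ =\ \frac{1}{d+1}.
\]
The inequality holds because $K$ is exactly the set where the integrand is nonnegative. The right-hand side is the volume of a cone of height one over a base of volume one. Beyond this, the proof uses only polar coordinates and Fubini's theorem.

Sections~\ref{sec:alpha} and~\ref{sec:excess} contain by-products on which the main proof does not depend: the version for general degrees of homogeneity \cite[Theorem 4]{LOSC}, and a formula for the excess risk with a resulting stability bound.

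\subsection{Related Work}

\subsubsection{Proofs of Optimality for Star Body Regularizers}

The proof in \cite{LOSC} writes the objective as a dual mixed volume and cites Lutwak's inequality \cite{Lutwak}; the same route is taken for critic-based losses in \cite{LOS24}. Leong, O'Reilly, and Soh \cite{LOS25} study robust and convex variants of \eqref{eq:problem} through convex duality and discretization. They report that these techniques also give elementary arguments for the earlier results, in their Section~5. We have not examined that section, and note only that neither technique is needed here. Newman and Leong \cite{NL} solve a related problem through the equality case for Kullback--Leibler divergence, and Metya, Leong, and Soh \cite{MLS} certify optimal convex bodies through Karush--Kuhn--Tucker conditions. The shortest earlier proof known to us is that of \cite{LOSC} with Lutwak's inequality replaced by the instance of H\"older's inequality behind it. We compare with this version in Section~\ref{sec:proof}.

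\subsubsection{Moments of Gauges in Convex Geometry}

Both ideas in our proof are classical. Passing from a density to a body that has proportional homogeneous moments is due to Ball \cite{Ball}, and $K_*$ is a dilate of one of his bodies; see also \cite{LYZ} for the link between moments of random vectors and dual mixed volumes. The comparison of sets is the bathtub principle \cite[Theorem 1.14]{LL}. Milman and Pajor \cite[Section 2]{MP} used this type of comparison to bound the moments of a norm over a body from below, and theirs is the closest antecedent of our argument. A one-dimensional version appears in \cite[Lemma 2.1]{BKK}. Our contribution is to combine the two ideas into a complete solution of \eqref{eq:problem}. These works are cited for credit only, and none of their results is assumed below.

\section{Preliminaries}\label{sec:prelim}

As in \cite{LOSC}, a \emph{star body} is a compact set $K\subset\R^d$, star-shaped about the origin, whose \emph{radial function} $\rho_K(u):=\sup\{r>0: ru\in K\}$ is positive and continuous on the unit sphere $\Sph$. Thus
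\[
K=\{ru: u\in\Sph,\ 0\leqslant r\leqslant\rho_K(u)\}
\qquad\text{and}\qquad
\|ru\|_K=r/\rho_K(u)\quad (r\geqslant 0).
\]
Conversely, the first formula turns any positive continuous function on $\Sph$ into the unique star body with that radial function. Since $\rho_K$ lies between two positive constants, we have $0<\vol_d(K)<\infty$, the gauge is continuous on $\R^d$, and $\{x:\|x\|_K\leqslant t\}=tK$ for all $t>0$.

\paragraph{Notation.} We write $K\triangle L:=(K\setminus L)\cup(L\setminus K)$. Surface measure on $\Sph$ (counting measure if $d=1$) is denoted by $\mathrm{d}u$, so that $\mathrm{d}x=r^{d-1}\dd r\dd u$ for $x=ru$.

\section{The Minimizer of the Population Risk}

We begin with the main theorem and its proof in Section~\ref{sec:proof}. We then change the degree of homogeneity in Section~\ref{sec:alpha} and read off the excess risk in Section~\ref{sec:excess}.

\subsection{Optimality and Uniqueness}\label{sec:proof}

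\begin{theorem}[Theorem 3 in \cite{LOSC}]\label{thm:main}
Suppose that a distribution $P$ on $\R^d$ has a Lebesgue density $p$ for which
\begin{equation}\label{eq:rho}
\rho_P(u):=\left(\int_0^\infty r^d p(ru)\dd r\right)^{1/(d+1)}
\end{equation}
is positive and continuous on $\Sph$. Then $\rho_P$ is the radial function of exactly one star body $L_P$, and \eqref{eq:problem} has exactly one solution, namely $K_*:=\vol_d(L_P)^{-1/d}L_P$.
\end{theorem}

\begin{proof}
The claim about $L_P$ is the correspondence noted in Section~\ref{sec:prelim}. With the constant $c:=(d+1)\vol_d(L_P)^{(d+1)/d}>0$, definition \eqref{eq:rho} reads
\[
\int_0^\infty r^d p(ru)\dd r=c\int_0^{\rho_{K_*}(u)}r^d\dd r.
\]
For any star body $K$, multiplying by $\|u\|_K$ and integrating over $\Sph$ gives
\begin{equation}\label{eq:uniform}
\E_P[\|x\|_K]=c\int_{K_*}\|x\|_K\dd x.
\end{equation}

Now let $K$, like $K_*$, have volume one. The function $1-\|x\|_K$ is nonnegative on $K$ and negative outside $K$, so
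\begin{equation}\label{eq:key}
1-\frac{\E_P[\|x\|_K]}{c}
=\int_{K_*}(1-\|x\|_K)\dd x
\leqslant\int_{K}(1-\|x\|_K)\dd x
=\int_0^1\vol_d(tK)\dd t
=\frac{1}{d+1}.
\end{equation}
The last two integrals agree because each is the volume of the cone $\{(x,t):\|x\|_K\leqslant t\leqslant1\}$. Equality holds in \eqref{eq:key} when $K=K_*$, so $K_*$ is a minimizer.

The two sides of the inequality differ by $\int_{K\triangle K_*}\big|1-\|x\|_K\big|\dd x$. If $K\neq K_*$, there is a point $ru$ with $r$ strictly between $\rho_K(u)$ and $\rho_{K_*}(u)$. At this point, and by continuity on a ball around it, one of $1-\|x\|_K$ and $1-\|x\|_{K_*}$ is positive and the other is negative. That ball lies in $K\triangle K_*$ and contributes a positive amount to the difference. Hence \eqref{eq:key} is strict and $K$ is not a minimizer.
\end{proof}

\paragraph{Remark on the hypotheses.} The statement in \cite{LOSC} also assumes $\E_P[\|x\|_{\ell_2}]<\infty$. This is automatic: \eqref{eq:uniform} involves only nonnegative integrands, and we may take $K$ there to be the Euclidean unit ball.

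\paragraph{Remark on what has been simplified.} In its shortest form, the earlier proof writes the objective and both volumes as integrals over the sphere, and applies H\"older's inequality with exponents $(d+1)/d$ and $d+1$ to the factorization
\[
\rho_P^d=\big(\rho_P^{d+1}/\rho_K\big)^{d/(d+1)}\big(\rho_K^d\big)^{1/(d+1)}.
\]
Uniqueness comes from the equality conditions. This is also brief, provided that H\"older's inequality and its equality conditions are granted; they rest in turn on a strict convexity statement such as Young's inequality. The proof above keeps the passage to polar coordinates and the appeal to continuity, but replaces that whole chain by the sign of $1-\|x\|_K$. There is no factorization to find and no equality case to import. Nor is Young's inequality used implicitly. It is a consequence: evaluating the difference in \eqref{eq:key} along a single ray proves the instance that the earlier argument needs.

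\subsection{Regularizers of Other Degrees of Homogeneity}\label{sec:alpha}

Powers of a gauge are handled in \cite{LOSC} by a more general dual mixed volume inequality. Here only the constants change, since $1-\|x\|_K^\alpha$ has the same sign as $1-\|x\|_K$.

\begin{theorem}[Theorem 4 in \cite{LOSC}]\label{thm:alpha}
Let $\alpha>0$, and suppose that $P$ has a Lebesgue density $p$ for which
\[
\rho_{P,\alpha}(u):=\left(\int_0^\infty r^{d+\alpha-1}p(ru)\dd r\right)^{1/(d+\alpha)}
\]
is positive and continuous on $\Sph$. Let $L_{P,\alpha}$ be the star body with this radial function. Then its unit-volume dilate $K_{*,\alpha}$ is the only minimizer of $\E_P[\|x\|_K^\alpha]$ among star bodies of volume one.
\end{theorem}

\begin{proof}
With $c_\alpha:=(d+\alpha)\vol_d(L_{P,\alpha})^{(d+\alpha)/d}$, we have
\[
\int_0^\infty r^{d+\alpha-1}p(ru)\dd r=c_\alpha\int_0^{\rho_{K_{*,\alpha}}(u)}r^{d+\alpha-1}\dd r.
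\]
Integrating against $\|u\|_K^\alpha$ gives $\E_P[\|x\|_K^\alpha]=c_\alpha\int_{K_{*,\alpha}}\|x\|_K^\alpha\dd x$. If $\vol_d(K)=1$, then
\[
1-\frac{\E_P[\|x\|_K^\alpha]}{c_\alpha}
=\int_{K_{*,\alpha}}(1-\|x\|_K^\alpha)\dd x
\leqslant\int_K(1-\|x\|_K^\alpha)\dd x
=\int_0^1\vol_d(t^{1/\alpha}K)\dd t
=\frac{\alpha}{d+\alpha}.
\]
Equality holds for $K=K_{*,\alpha}$. Otherwise, as in the proof of Theorem~\ref{thm:main}, the set $K\triangle K_{*,\alpha}$ contains a ball on which $\|x\|_K\neq1$, and the inequality is strict.
\end{proof}

\subsection{How Much Does a Suboptimal Regularizer Lose?}\label{sec:excess}

The proof of Theorem~\ref{thm:main} also answers the second question in the introduction. A body $K$ pays for each point on which it disagrees with $K_*$, in proportion to how far its gauge at that point is from one.

\begin{corollary}\label{cor:excess}
In the setting of Theorem~\ref{thm:main}, every star body $K$ of volume one satisfies
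\[
\frac{\E_P[\|x\|_K]}{\E_P[\|x\|_{K_*}]}-1
=\frac{d+1}{d}\int_{K\triangle K_*}\big|1-\|x\|_K\big|\dd x
\ \geqslant\ \frac{\vol_d(K\triangle K_*)^2}{8d}.
\]
\end{corollary}

\begin{proof}
Let $G$ denote the integral, which is the difference between the two sides of \eqref{eq:key}. Then $\E_P[\|x\|_K]=c\,(\frac{d}{d+1}+G)$ and $\E_P[\|x\|_{K_*}]=c\,\frac{d}{d+1}$, which gives the identity. The two bodies have volume one, so $v:=\vol_d(K\setminus K_*)=\frac12\vol_d(K\triangle K_*)\leqslant1$. For $0\leqslant t\leqslant1$, shrinking $K$ to $tK$ removes volume $1-t^d\leqslant d(1-t)$. Therefore
\[
G\geqslant\int_{K\setminus K_*}(1-\|x\|_K)\dd x
=\int_0^1\vol_d(tK\setminus K_*)\dd t
\geqslant\int_{1-v/d}^1\big(v-d(1-t)\big)\dd t
=\frac{v^2}{2d}.\qedhere
\]
\end{proof}

Stability estimates in dual Brunn--Minkowski theory are not new; see \cite{GV}. We include this one because it follows so directly from \eqref{eq:key}.

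\section{Conclusion and Discussion}

We obtained the optimal star body regularizer by replacing the data distribution with a uniform one and then integrating a single function over two sets. We close with two questions suggested by this argument.

\paragraph{Convex regularizers.} By Corollary~\ref{cor:excess}, a best convex regularizer is given by a convex body $K$ of volume one that minimizes $\int_{K\triangle K_*}|1-\|x\|_K|\dd x$. When $K_*$ is nonconvex, our comparison does not identify this body. Can the explicit convex optimizers of \cite{MLS} be recovered from this description?

\paragraph{Learning from samples.} Corollary~\ref{cor:excess} converts any bound on the excess risk of a learned unit-volume body over $K_*$ into a bound on the volume of its symmetric difference with $K_*$. For which families of star bodies are the resulting rates optimal?

\end{document}
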